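# Markov Sampling and Gossip Can Stabilize Gradient Descent Ascent: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent ascent (SGDA) is expansive on bilinear games, and its known stability bounds break down once $\eta^2T$ is large, where $\eta$ is the stepsize and $T$ is the number of steps. We show that decentralized communication and Markov sampling, acting together, can cancel this expansion. We identify an index that bounds the exponential growth rate of perturbations, and we prove a matching lower bound. For quadratic games with i.i.d. data, the index yields an exact threshold between polynomial and exponential on-average stability bounds. The threshold depends on the full spectra of the gossip matrix and the sampling chain. For general convex–concave losses with bounded gradients and bounded, Lipschitz Hessians, a lazy chain with idle states gives stability $O(\eta T/(mn))$ on $m$ workers with $n$ examples each. This holds for horizons up to $\tilde\Omega(\eta^{-4})$, compared with about $\eta^{-2}$ before, and needs no assumption on the data. For quadratic games with a common saddle point, the same scheme attains the optimal population residual $\tilde O(1/\sqrt{mn})$.

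## 1 Introduction

The stability theory of SGD on smooth convex losses rests on the fact that a small gradient step cannot move two runs apart [Hardt et al., 2016]. SGDA lacks this property. On the game $wv$, every step multiplies the distance between two runs by $\sqrt{1+\eta^2}$. Stability bounds for SGDA on $\beta$-smooth losses therefore either grow like $e^{\beta^2\eta^2T/2}$ or contain an additive term $\eta\sqrt T$ [Lei et al., 2021].

Wang et al. [2026] recently studied decentralized Markov SGDA (DMc-SGDA), in which workers exchange models by gossip and select examples along Markov chains. Their smooth bound requires $\eta T\le1/(2\beta)$. The network contributes a penalty to that bound, and the chain does not appear in it. This leaves open what the network and the chain do in long runs.

> *Can gossip and Markov sampling cancel the expansion of SGDA, and if so, for which networks and chains?*

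They can. A gradient step displaces a worker from the network average, and the worker evaluates its next gradients at the displaced point. If its chain is still on the same example, this acts as an extragradient step and damps the rotation. The strength of the effect is

$$\kappa=\frac1{mn}\sum_{i=2}^m\sum_{k=1}^n\frac{\mu_k}{1-\lambda_i\mu_k},$$

where $\lambda_i$ are the eigenvalues of the gossip matrix and $\mu_k$ are those of the chain. Consider quadratic games in which the mean of the linear part of the gradient field carries at most a fraction $p$ of its second moment. For small stepsizes and enough data, we prove that the worst-case threshold for stability is

$$2\kappa>\frac1m+\frac p{1-p}.$$

Centralized SGDA never meets this condition. Decentralized SGDA with independent sampling fails it once the local datasets are large.

### 1.1 Differences and Technical Challenges

The analysis of Wang et al. [2026] bounds the disagreement between workers in norm. We keep its inner product with the next gradient, which can be negative. This raises three difficulties.

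First, the damping is proportional to the squared difference of *gradients*, which may be far smaller than the squared distance between the runs. Approximation errors must be bounded by the same quantity, or exponential growth returns. Second, a replaced example enters at times correlated with the chain that provides the damping. We handle this by switching datasets one step at a time. Third, a perturbation starts at one worker, so a direct mean-square argument loses a factor $\sqrt m$. We track it entrywise until gossip has spread it.

### 1.2 Contributions

- **The growth exponent.** We bound the on-average stability of DMc-SGDA for all $T$, with no additive consensus term (Theorems 1–2). The leading exponent is attained by bilinear games for every network and chain (Theorem 3).
- **An exact threshold.** We compute the worst-case exponent for quadratic games with i.i.d. data (Theorem 4 and Corollary 2).
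- **Stabilization without data assumptions.** Sparse data, or idle states added to the chain, remove the $\eta^2T$ exponent for general convex–concave losses (Theorem 5 and Corollary 3).
- **Population guarantees.** When the examples share a saddle point, we bound the population residual. The rate is optimal for quadratic games (Theorem 6).

| Algorithm | Reference | Horizon | Stability bound |
|---|---|---|---|
| SGDA, $m=1$ | Lei et al. [2021] | any | $\big(\eta T/n+\eta\sqrt{T/n}\big)e^{\beta^2\eta^2T/2}$ |
| DMc-SGDA | Wang et al. [2026] | $\eta T\le1/(2\beta)$ | $\eta T/(mn)+\eta^2T/\gamma$ |
| DMc-SGDA | Wang et al. [2026] | any | $\eta T/(mn)+\eta\sqrt{T/\gamma}$ |
| DMc-SGDA | Theorem 2 | any | $\frac{\eta T}{mn}e^{(\Lambda+\varepsilon)_+\beta^2\eta^2T/2+\tilde O(\eta^4T)}$ |
| With idle states | Corollary 3 | any | $\frac{\eta T}{mn}e^{\tilde O(\eta^4T)}$ |

*Table 1: Convex–concave losses with bounded gradients. Here $\gamma$ is the spectral gap and $\Lambda$ bounds the index of Definition 2. The last two rows assume Lipschitz Hessians and the stepsize condition (3). The $\tilde O$ hides logarithms, regularity constants, $1/\varepsilon$ and relaxation times.*

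## 2 Related Work

**Stability of minimax learners.** Farnia and Ozdaglar [2021] observed exponential growth for gradient descent ascent on a bilinear game and showed that proximal steps avoid it. Lei et al. [2021] analyzed SGDA. Their framework was extended to Markov sampling by Wang et al. [2022], to networks by Zhu et al. [2023], and to both by Wang et al. [2026]. For minimization, Le Bars et al. [2024] removed the consensus term using an entrywise recursion, a device we borrow in Lemma 5. To our knowledge, no earlier bound shows the sampling chain reducing the growth exponent.

**Damping gradient descent ascent.** Known remedies change the update rule. They include extragradient with a repeated sample [Mishchenko et al., 2020], Lookahead [Chavdarova et al., 2021; Pethick et al., 2023], and negative stepsizes [Shugart and Altschuler, 2025]. The closest mechanism is the dissipative method of Zheng et al. [2024], which couples the iterate to a passive copy. These works concern convergence. We study sensitivity to the data and keep the DMc-SGDA update.

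**Markov sampling and network spectra.** Conditioning on the iterate one mixing time earlier is standard [Duchi et al., 2012; Sun et al., 2018]. We apply it to a second-order term. The full gossip spectrum also governs decentralized minimization [Takezawa et al., 2026]. Our parameter $p$ is a reciprocal form of the differential gradient diversity of Yin et al. [2018], and our sparsity condition follows Niu et al. [2011].

## 3 Preliminaries

Worker $r\in[m]$ holds examples $z_{r1},\dots,z_{rn}$, and $S$ denotes the whole dataset. A model is $x=(w,v)\in\mathbb R^d$. The loss $f(w,v;z)$ defines the operator $F(x;z)=(\nabla_wf,-\nabla_vf)$. The example space includes a *null* example with $f\equiv0$, which need not occur in the data.

We write $|\cdot|$ for the Euclidean norm. For $U,V\in(\mathbb R^d)^m$, let $\langle U,V\rangle=\frac1m\sum_r\langle U^r,V^r\rangle$, with associated norm $\|U\|$. The mean of the rows is $\bar U$, and $U^\perp=U-\mathbf 1\bar U$. For an array $g\in(\mathbb R^d)^{m\times n}$ and $J\in[n]^m$, let

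$$\|g\|^2=\frac1{mn}\sum_{r,k}|g_{rk}|^2,\qquad g[J]=(g_{r,J(r)})_{r\in[m]}.$$

The letters $c,C$ denote positive universal constants that may change between lines.

### 3.1 Decentralized SGDA with Markov Sampling

Starting from $X_0=\mathbf 1x_0$, the algorithm iterates

$$X_{t+1}=PX_t-\eta\,QF(X_t;J_t),\tag{1}$$

where row $r$ of $F(X;J)$ is $F(X^r;z_{r,J(r)})$. There is no projection. We write $\bar x_t$ for the mean of $X_t$.

**Gossip matrix.** The matrix $P$ is symmetric and doubly stochastic, with eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_m$. Let $\lambda=\max_{i\ge2}|\lambda_i|<1$, with $\lambda=0$ if $m=1$. Let $\gamma=1-\lambda$ and $\Pi=\mathbf 1\mathbf 1^\top/m$.

**Update order.** The choice $Q=I$ is consensus-then-gradient (CtG), and $Q=P$ is gradient-then-consensus (GtC). In both cases put

$$K_s=P^{s-1}Q-\Pi\quad(s\ge1),\qquad\text{so that}\quad\|K_s\|_{\rm op}\le\lambda^{s-1}.$$

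**Markov chain sampling.** The sequences $(J_t(r))_{t\ge0}$ are Markov chains on $[n]$, independent of each other and of the data. They share a symmetric, irreducible, aperiodic transition matrix $H$ with eigenvalues $\mu_1=1,\mu_2,\dots,\mu_n$. Let $\tau=1/(1-\max_{k\ge2}|\mu_k|)$, with $\tau=1$ if $n=1$.

**Definition 1 (On-average stability).** Given datasets $S$ and $\tilde S$, let $S_{rk}$ be $S$ with $z_{rk}$ replaced by $\tilde z_{rk}$. Running all datasets with the same indices, define

$$\mathrm{Stab}_T=\frac1{mn}\sum_{r,k}\mathbb E_J\,|\bar x_T(S)-\bar x_T(S_{rk})|.$$

Let $R$ and $R_S$ be the population and empirical means of $f$. For fixed bounded comparison sets, the weak primal–dual risk of an output $(\hat w,\hat v)$ is $\sup_v\mathbb ER(\hat w,v)-\inf_w\mathbb ER(w,\hat v)$. The generalization error $\epsilon^{w}_{\rm gen}$ is this quantity minus its analogue for $R_S$.

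**Lemma 1** [Lei et al., 2021; Wang et al., 2026]. *If $|F|\le L$ and $S,\tilde S$ are independent i.i.d. samples, then $\epsilon^w_{\rm gen}\le\sqrt2L\,\mathbb E\,\mathrm{Stab}_T$.*

## 4 Main Results

**Assumption 1.** Each loss is convex in $w$ and concave in $v$, and each $F(\cdot;z)$ is $\beta$-Lipschitz.

In particular, each $F(\cdot;z)$ is monotone.

**Assumption 2.** One of the following holds.

- *Bounded case:* $|F|\le L$, and each $F(\cdot;z)$ has a $\rho$-Lipschitz Jacobian. We set $\varrho=\rho L$.
- *Quadratic case:* $F(x;z)=M_zx+b_z$. We set $\varrho=0$ and $L_0=\sup_z|F(x_0;z)|$.

Both assumptions are in force unless stated otherwise.

### 4.1 Stability and Generalization of DMc-SGDA

**Definition 2 (Expansion index).** With the chains in stationarity, define

$$q(g)=\mathbb E\big|\overline{g[J_0]}\big|^2-2\sum_{s\ge1}\mathbb E\big\langle g[J_s],K_s\,g[J_0]\big\rangle.\tag{2}$$

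Let $g^{x,y}_{rk}=F(x;z_{rk})-F(y;z_{rk})$. The index $\Lambda(S)$ is the least number in $[-3/\gamma,3/\gamma]$ such that

$$q(g^{x,y})\le\Lambda(S)\|g^{x,y}\|^2\quad\text{for all }x,y.$$

Let $\Lambda^+(S)$ be the supremum of $\Lambda(S')$ over datasets $S'$ that differ from $S$ in at most one example.

The index exists because $|q(g)|\le(3/\gamma)\|g\|^2$. The first term of (2) is the usual expansion of SGDA. The second is the joint effect of the network and the chain.

Fix an accuracy $\varepsilon\in(0,1]$. With a small universal constant $c_0\le1/25$, we require

$$\eta\beta\ell\le\alpha,\qquad\text{where}\quad\alpha=c_0\varepsilon\gamma,\quad\ell=\Big\lceil\Big(\frac1\gamma+\tau\Big)\log\frac{mn}\alpha\Big\rceil.\tag{3}$$

This condition does not involve $T$. For a universal constant $C_1$, put

$$\nu(\Lambda)=(\Lambda+\varepsilon)_+\beta^2\eta^2+C_1\varrho^2\ell^4\eta^4/\varepsilon .$$

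**Theorem 1 (Growth of perturbations).** *Assume (3) and $\Lambda(S)\le\Lambda$. Let $X_t,Y_t$ follow (1) on $S$ with the same indices, from arbitrary fixed $X_0,Y_0,J_0$. In the bounded case assume $\|Y_0^\perp\|\le\eta L/\gamma$. Then, for all $T$,*

$$\big(\mathbb E\|X_T-Y_T\|^2\big)^{1/2}\le3e^{\nu(\Lambda)T/2}\|X_0-Y_0\|.$$

For quadratic games with $\Lambda(S)\le-\varepsilon$, the method is thus non-expansive in mean square at every horizon, up to a constant factor.

**Theorem 2 (Stability).** *Assume (3) and $\Lambda^+(S)\le\Lambda$. The following hold for every $\tilde S$ and $T$.*

- *(Bounded case)* $\displaystyle\ \mathrm{Stab}_T\le\frac{8\eta LT}{mn}\,e^{\nu(\Lambda)T/2}.$
- *(Quadratic case)* $\displaystyle\ \mathrm{Stab}_T\le\frac{8\eta L_0T(1+3\eta\beta T)}{mn}\,e^{\nu(\Lambda)T/2}.$

**Corollary 1 (Generalization).** *In the bounded case, assume (3), and suppose that an i.i.d. sample satisfies $\Lambda^+(S)\le\Lambda$ with probability at least $1-\pi$. Then*

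$$\epsilon^w_{\rm gen}\le\sqrt2\,\eta L^2T\Big(\frac{8e^{\nu(\Lambda)T/2}}{mn}+2\pi\Big).$$

The next result shows that the coefficient of $\eta^2T$ in the exponent cannot be improved.

**Theorem 3 (Lower bound).** *Let $f(w,v;z)=a(w-\sigma)v$, where $z=(a,\sigma)\in\{\pm1\}^2$, so that $\beta=1$. Fix any signs $a=(a_{rk})$, let $x_0=0$, start the chains in stationarity, and assume (3). Then $\Lambda(S)=q(a)$, and the following hold.*

*(a) If the $\sigma_{rk}$ are independent uniform signs, independent of $\tilde S$, then*

$$\mathbb E_\sigma\,\mathrm{Stab}_T\ge\frac{c\,e^{(\Lambda(S)-\varepsilon)\eta^2T/2}-1}{mn}.$$

*(b) If $\sigma\equiv1$, all training losses share the saddle point $(1,0)$. Nevertheless, $|\bar x_T|\to\infty$ almost surely whenever $\Lambda(S)>\varepsilon$.*

**Remark 1.** Take CtG with $m=n=2$, and give both workers the same signs $a=(1,-1)$. Then

$$\Lambda(S)=\frac12-\frac{\mu_2}{1-\lambda_2\mu_2}.$$

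Independent sampling gives $1/2$ on every network. With $\lambda_2=0$, the index is negative exactly when $\mu_2>1/2$. With $\lambda_2=\mu_2=-\lambda$, it is about $1/(2\gamma)$ for small $\gamma$. So the chain alone can change the sign of the exponent, or enlarge it by an unbounded factor, even when the local datasets are identical.

### 4.2 The Threshold for I.I.D. Data

Let $p\in[0,1)$ and $\Gamma\ge1$. Call a distribution over quadratic games *$(p,\Gamma)$-diverse* if $N=\mathbb E M_z^\top M_z$ satisfies

$$(\mathbb EM_z)^\top(\mathbb EM_z)\preceq pN,\qquad M_z^\top M_z\preceq\Gamma N\quad\text{for all }z.$$

With $\omega_i=1$ for CtG and $\omega_i=\lambda_i$ for GtC, define

$$\kappa=\frac1{mn}\sum_{i=2}^m\sum_{k=1}^n\frac{\omega_i\mu_k}{1-\lambda_i\mu_k},\qquad\chi=\frac1m-2\kappa,\qquad\Lambda_*=\chi+p(1-\chi)_+.$$

**Theorem 4 (Index of a random dataset).** *Let*

$$\pi=2d\exp\Big(-\frac{c\,\varepsilon^2\gamma^2mn}{\Gamma^2\log^2(em)}\Big).$$

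*(a) For every $(p,\Gamma)$-diverse distribution, an i.i.d. sample satisfies $\Lambda^+(S)\le\Lambda_*+\varepsilon$ with probability at least $1-\pi$.*

*(b) There is a $(p,1)$-diverse distribution of the form in Theorem 3(a) for which $\Lambda(S)\ge\Lambda_*-\varepsilon$ with probability at least $1-\pi$.*

Together with Theorems 2 and 3, this identifies the worst-case exponential growth rate as $(\Lambda_*)_+\beta^2\eta^2/2$, up to an error $\varepsilon\beta^2\eta^2$.

**Corollary 2 (Exact threshold).** *Suppose $\Lambda_*\ne0$, let $\varepsilon=\min\{1,|\Lambda_*|/3\}$, and assume (3).*

- *If $2\kappa>\frac1m+\frac p{1-p}$, then for every $(p,\Gamma)$-diverse distribution, with probability at least $1-\pi$,*
$$\mathrm{Stab}_T\le\frac{8\eta L_0T(1+3\eta\beta T)}{mn}\quad\text{for all }T.$$
- *If $2\kappa<\frac1m+\frac p{1-p}$, then for the distribution of Theorem 4(b), with probability at least $1-\pi$ over $a$,*
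$$\mathbb E_\sigma\mathrm{Stab}_T\ge\frac{c\,e^{\Lambda_*\eta^2T/6}-1}{mn}\quad\text{for all }T.$$

**Remark 2.** Both ingredients matter. A single worker has $\kappa=0$. So does GtC with $P=\Pi$, which is centralized minibatch SGDA. Independent sampling has $\kappa<1/(\gamma n)$, so it is on the unstable side whenever $n\ge2m/\gamma$. In contrast, CtG with $P=\Pi$ has $\kappa=(1-1/m)\operatorname{tr}(H)/n$, which is of constant order for a lazy chain. The update order can therefore decide stability even on the complete graph.

### 4.3 General Convex–Concave Losses

Call $S$ *$p$-sparse* if, on each worker, each coordinate of $x$ is used by the losses of at most $pn$ examples.

**Theorem 5 (Sparse data).** *Consider CtG with $P_{rr}\ge1/m$ for all $r$, and let $H\succeq\mu I$ with $\mu\ge0$. Every $p$-sparse dataset satisfies*

$$\Lambda(S)\le p+(1-p)\Big(\frac1m-2\mu\Big(1-\frac1m\Big)\Big).$$

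Sparsity can always be arranged by adding null examples. While its chain is on a null example, a worker only gossips.

**Corollary 3 (Idle states).** *Consider CtG with $m\ge4$ and $P_{rr}\ge1/m$ for all $r$. Each worker pads its $n_0$ examples with null examples to size $n=4(n_0+1)$ and uses $H=\frac12I+\frac1{2n}\mathbf 1\mathbf 1^\top$. Then $\Lambda^+(S)\le-1/8$, whatever the data.*

*In the bounded case, under (3) with $\varepsilon=1/8$, the stability averaged over the $mn_0$ real examples is at most*

$$\frac{8\eta LT}{mn_0}\exp\big(C\rho^2L^2\ell^4\eta^4T\big).$$

**Remark 3.** Fix the network, take $\eta=(mn_0)^{-1/3}$ and $T=mn_0$, and let $n_0\to\infty$. Corollary 3 and Lemma 1 give generalization error $O((mn_0)^{-1/3})$. In this regime, each earlier bound in Table 1 either diverges or does not apply.

### 4.4 Population Residual

We now assume that $F(x^*;z)=0$ for all $z$, and put $D_0=|x_0-x^*|$. Long runs with a constant stepsize are useful in this setting.

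**Theorem 6 (Convergence and population residual).** *Let $\theta\in(0,1]$, assume (3) with $\varepsilon=\theta$, and let $\mathcal G$ be a measurable set of datasets on which $\Lambda^+\le-\theta$.*

*(a) For $S\in\mathcal G$, the iterate $\bar x_t$ converges almost surely to a common saddle point of the training losses. Assumption 2 is not needed for this part.*

*(b) Let $S$ be i.i.d., let $z$ be a fresh example, and draw $\hat x$ uniformly from $\bar x_0,\dots,\bar x_{T-1}$. Then*

$$\mathbb E\big[\mathbf 1_{\{S\in\mathcal G\}}|F(\hat x;z)|\big]\le\frac{CD_0}{\sqrt\theta}\Big(\frac1{\eta\sqrt T}+\frac{\beta\sqrt T}{mn}e^{\nu(-\theta)T/2}\Big).$$

*In the setting of Corollary 3, the bound holds with $\theta=1/8$ and without the indicator.*

**Remark 4.** For quadratic games, take $\eta=\alpha/(\beta\ell)$ and $T=\lceil mn/(\eta\beta)\rceil$. For fixed $\gamma,\tau,\theta$, the bound is $\tilde O(\beta D_0/\sqrt{mn})$. Centralized SGDA has no such guarantee for its iterates. On the game of Theorem 3(b), their residual is at least $D_0$ for every sampling scheme and stepsize.

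The rate is optimal up to logarithms. Let $z$ be uniform on $[2mn]$ and let $f=\beta(w_z-w_z^*)v_z$, where $w_z^*=\pm D_0/\sqrt{2mn}$ have independent uniform signs. At least half the indices are unseen. On each unseen index, any algorithm has expected residual at least $\beta D_0/\sqrt{2mn}$.

## 5 Conclusion

Gossip and Markov sampling jointly determine whether DMc-SGDA amplifies perturbations. For quadratic games, their effect is described by an exact spectral threshold. For general convex–concave losses, idle states extend the stable horizon from about $\eta^{-2}$ to about $\eta^{-4}$.

The results concern unconstrained iterates and stepsizes satisfying (3). The lower bounds concern stability and divergence in bilinear games, rather than the weak primal–dual generalization error. For nonlinear operators, we do not know whether the $\eta^4T$ term or the Lipschitz Hessian assumption is necessary.

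# Appendix

## A Technical Tools

Let $\mathcal F_t$ be the $\sigma$-field generated by $J_0,\dots,J_t$. Condition (3) implies

$$\ell\ge1/\gamma,\qquad\eta\beta/\gamma\le\alpha,\qquad\lambda+\eta\beta\le1-\gamma/2,\qquad\lambda^\ell\le e^{-\gamma\ell}\le\alpha/(mn).$$

**Lemma 2 (Mixing).** *For $t\ge2\ell$, the law of $(J_{t-\ell},\dots,J_t)$ given $\mathcal F_{t-2\ell}$ has a density in $[1-2\alpha,1+2\alpha]$ with respect to the stationary path law.*

*Proof.* By symmetry of $H$, we have $|nH^\ell(j,k)-1|\le ne^{-\ell/\tau}\le\alpha/m$. The density is a product of $m$ factors of the form $nH^\ell(j,k)$. ∎

**Lemma 3** [Tropp, 2012, Corollary 7.5]. *Let $W$ be a symmetric $d\times d$ matrix function of $n'$ independent variables. Suppose that changing one variable changes $W$ by at most $b$ in operator norm. Then, for $u\ge0$,*

$$\Pr\big(\lambda_{\max}(W-\mathbb EW)\ge u\big)\le d\,e^{-u^2/(8n'b^2)}.$$

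## B Growth of Perturbations

Let $X_t,Y_t$ be as in Theorem 1, and write

$$\Delta_t=X_t-Y_t,\quad\delta_t=\bar\Delta_t,\quad G_t=F(X_t;J_t)-F(Y_t;J_t),\quad g_t=g^{\bar x_t,\bar y_t}.$$

For a horizon $T$, define

$$A^2=\sum_{t<T}\mathbb E\|G_t\|^2,\qquad B^2=\sum_{t<T-2\ell}\mathbb E\|g_t\|^2,\qquad D^2=\sum_{t<T}\mathbb E|\delta_t|^2,$$

and let $\xi=\beta\sqrt\ell\,\|\Delta_0\|+3\varrho\eta\ell D$.

**Lemma 4 (Energy inequality).** *Under (3), we have $B\le C(A+\xi)$ and*

$$\mathbb E|\delta_T|^2\le\tfrac32\|\Delta_0\|^2+\big(\Lambda(S)+\tfrac\varepsilon2\big)\eta^2A^2+\frac{C_1\varrho^2\ell^4\eta^4}\varepsilon D^2.\tag{4}$$

*If $Y_t\equiv\mathbf 1x^*$, these bounds hold with $\varrho=0$ and without Assumption 2.*

*Proof.* The constants $C$ below do not depend on $c_0\le1/25$.

**Step 1: a pathwise inequality.** By (1),

$$\delta_{t+1}=\delta_t-\eta\bar G_t,\qquad\Delta_t^\perp=P^t\Delta_0^\perp-\eta\sum_{s=1}^tK_sG_{t-s}.\tag{5}$$

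Monotonicity gives $\langle\Delta_t,G_t\rangle\ge0$, hence $\langle\delta_t,\bar G_t\rangle\ge-\langle\Delta_t^\perp,G_t\rangle$. Therefore

$$|\delta_{t+1}|^2-|\delta_t|^2\le2\eta\langle\Delta_t^\perp,G_t\rangle+\eta^2|\bar G_t|^2=2\eta\langle P^t\Delta_0^\perp,G_t\rangle+\eta^2\Psi_t,\tag{6}$$

where

$$\Psi_t=|\bar G_t|^2-2\sum_{s=1}^t\langle G_t,K_sG_{t-s}\rangle.$$

We also have $\|G_t\|\le\beta\|\Delta_t\|\le\beta(1+\eta\beta)^t\|\Delta_0\|$. Since $\lambda(1+\eta\beta)\le1-\gamma/2$, this yields

$$\sum_t2\eta\big|\langle P^t\Delta_0^\perp,G_t\rangle\big|\le4\alpha\|\Delta_0\|^2,\qquad\sum_{t<2\ell}\|G_t\|^2\le4\xi^2.\tag{7}$$

Minkowski's inequality applied to (5) gives

$$\Big(\sum_{t<T}\mathbb E\|\Delta_t^\perp\|^2\Big)^{1/2}\le\sqrt\ell\,\|\Delta_0\|+\eta\ell A.\tag{8}$$

**Step 2: freezing the iterates.** For $2\ell\le t<T$ and $0\le s\le\ell$, put $\hat G_{t,s}=g_{t-2\ell}[J_{t-s}]$. We claim that

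$$\|G_{t-s}-\hat G_{t,s}\|\le\beta\|\Delta_{t-s}-\mathbf 1\delta_{t-2\ell}\|+3\varrho\eta\ell\,|\delta_{t-2\ell}|.\tag{9}$$

Replacing $X_{t-s}$ by $Y_{t-s}+\mathbf 1\delta_{t-2\ell}$ in $G_{t-s}$ costs at most the first term. Each row of the remaining error has the form

$$F(y'+h;z)-F(y';z)-F(y+h;z)+F(y;z),$$

with $h=\delta_{t-2\ell}$, $y=\bar y_{t-2\ell}$, and $y'$ a row of $Y_{t-s}$. This vanishes if $F$ is affine or $Y_t\equiv\mathbf 1x^*$.

In the bounded case its norm is at most $\rho|h||y'-y|$. By induction, $\|Y_t^\perp\|\le\eta L/\gamma$, and the mean of $Y_t$ moves by at most $\eta L$ per step. Hence $\|Y_{t-s}-\mathbf 1\bar y_{t-2\ell}\|\le3\eta L\ell$, which proves (9).

By (5),

$$\|\Delta_{t-s}-\mathbf 1\delta_{t-2\ell}\|\le\|\Delta_{t-s}^\perp\|+\eta\sum_{j=1}^{2\ell}\|G_{t-j}\|.$$

Combining this with (8), (9) and $\eta\beta\ell\le\alpha$, we obtain for every $s\le\ell$

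$$\Big(\sum_{t=2\ell}^{T-1}\mathbb E\|G_{t-s}-\hat G_{t,s}\|^2\Big)^{1/2}\le3\alpha A+\xi.\tag{10}$$

The array $g_{t-2\ell}$ is $\mathcal F_{t-2\ell}$-measurable. By Lemma 2, $\sum_t\mathbb E\|\hat G_{t,s}\|^2$ therefore lies within a factor $1\pm2\alpha$ of $B^2$. Taking $s=0$ in (10) and using (7) gives $|B-A|\le C(\alpha A+\xi)$. In particular, $B\le C(A+\xi)$.

Set $Z=\alpha A^2+\xi^2/\alpha$. Then $(\alpha A+\xi)(A+\xi)\le2Z$, so

$$|B^2-A^2|\le CZ.\tag{11}$$

**Step 3: averaging over the chains.** For $t\ge2\ell$, let

$$\hat\Psi_t=\big|\overline{\hat G_{t,0}}\big|^2-2\sum_{s=1}^\ell\langle\hat G_{t,0},K_s\hat G_{t,s}\rangle.$$

Passing from $\sum_{t<T}\mathbb E\Psi_t$ to $\sum_{t=2\ell}^{T-1}\mathbb E\hat\Psi_t$ incurs three errors, each bounded by Cauchy–Schwarz.

- Dropping the times $t<2\ell$ costs at most $12\xi^2/\gamma$, by (7).
- Dropping the lags $s>\ell$ costs at most $2\lambda^\ell A^2/\gamma\le2\alpha A^2/\gamma$.
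- Replacing $G_{t-s}$ by $\hat G_{t,s}$ costs at most $(3/\gamma)(3\alpha A+\xi)(A+2B)$, by (10).

Their sum is at most $CZ/\gamma$.

Fix $g=g_{t-2\ell}$. Under the stationary path law, $|\hat\Psi_t|$ has mean at most $3\|g\|^2/\gamma$. The mean of $\hat\Psi_t$ is within $2\alpha\|g\|^2/\gamma$ of $q(g)$. Lemma 2 thus gives

$$\mathbb E[\hat\Psi_t\mid\mathcal F_{t-2\ell}]\le\big(\Lambda(S)+8\alpha/\gamma\big)\|g_{t-2\ell}\|^2.$$

Summing over $t$, and using (11) and $|\Lambda(S)|\le3/\gamma$, we find

$$\sum_{t<T}\mathbb E\Psi_t\le\Lambda(S)A^2+CZ/\gamma=\big(\Lambda(S)+Cc_0\varepsilon\big)A^2+\frac{C\xi^2}{\alpha\gamma}.$$

Finally, (3) and $1/\gamma\le\ell$ imply

$$\frac{\eta^2\xi^2}{\alpha\gamma}\le2\alpha\|\Delta_0\|^2+\frac{18\varrho^2\ell^4\eta^4}{c_0\varepsilon}D^2.$$

Sum (6), apply (7), and choose $c_0$ small enough. This proves (4). ∎

**Proof of Theorem 1.** Since $\nu$ is nondecreasing, we may take $\Lambda=\Lambda(S)$. By (8),

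$$A^2\le\beta^2D^2+2\beta^2\ell\|\Delta_0\|^2+2\alpha^2A^2.$$

Hence $A^2\le(1+4\alpha^2)\beta^2(D^2+2\ell\|\Delta_0\|^2)$. For small $c_0$,

$$(\Lambda+\varepsilon/2)_+(1+4\alpha^2)\le(\Lambda+\varepsilon)_+\le4/\gamma.$$

Substituting into (4) gives, for every $T$,

$$\mathbb E|\delta_T|^2\le2\|\Delta_0\|^2+\nu\sum_{t<T}\mathbb E|\delta_t|^2,\qquad\nu=\nu(\Lambda).$$

By induction, $\mathbb E|\delta_T|^2\le2e^{\nu T}\|\Delta_0\|^2$.

Let $V=\max_{t\le T}(\mathbb E\|\Delta_t\|^2)^{1/2}$. By (5),

$$V\le\sqrt2e^{\nu T/2}\|\Delta_0\|+\|\Delta_0\|+\alpha V.$$

Since $\alpha\le1/25$, we conclude that $V\le3e^{\nu T/2}\|\Delta_0\|$. ∎

## C Stability Bounds

**Lemma 5 (One replaced example).** *Assume (3). Let $S$ and $S'$ differ only at $(r,k)$, with $\Lambda(S')\le\Lambda$. Let $X_t$ be the run on $S$, and put $h_t=F(X_t^r;z_{rk})-F(X_t^r;z'_{rk})$. Then*

$$\mathbb E|\bar x_T(S)-\bar x_T(S')|\le\frac{4\eta}m\sum_{t<T}e^{\nu(\Lambda)(T-t)/2}\,\mathbb E\big[\mathbf 1_{\{J_t(r)=k\}}|h_t|\big].$$

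*Proof.* Let $X^{(t)}$ be the run that uses $S$ in steps $0,\dots,t-1$ and $S'$ afterwards. Then $X^{(0)}$ is the run on $S'$, and $X^{(T)}$ is the run on $S$. By the triangle inequality, it suffices to compare $X^{(t)}$ with $X^{(t+1)}$.

These two runs agree with $X$ up to time $t$, and both use $S'$ after step $t$. Let $u_j\in\mathbb R^m$ list the norms of the rows of their difference at time $t+1+j$. Put $\zeta=\eta\mathbf 1_{\{J_t(r)=k\}}|h_t|$, and let $\mathbf e_r$ be the $r$-th unit vector. Then

$$u_0=\zeta\,Q\mathbf e_r,\qquad u_{j+1}\le(P+\eta\beta Q)u_j\quad\text{entrywise}.$$

For $j\le\ell$, the mean of $u_j$ is at most $e^\alpha\zeta/m$. This gives the required bound when $T\le t+1+\ell$.

Otherwise, note that the symmetric matrix $P+\eta\beta Q$ has eigenvalue $1+\eta\beta$ on $\mathbf 1$ and norm at most $1-\gamma/2$ on $\mathbf 1^\perp$. Since $\|u_0\|\le\zeta/\sqrt m$,

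$$\|u_\ell\|\le\frac{e^\alpha\zeta}m+\frac{e^{-\gamma\ell/2}\zeta}{\sqrt m}\le\frac{(e^\alpha+\sqrt\alpha)\zeta}m\le\frac{4\zeta}{3m}.$$

Condition on $\mathcal F_{t+1+\ell}$ and apply Theorem 1 on $S'$ from that time. In the bounded case its hypothesis holds, because both runs started in consensus and used operators bounded by $L$. The conditional expected distance between the final means is at most $4\zeta e^{\nu(\Lambda)(T-t)/2}/m$. Summing over $t$ completes the proof. ∎

**Proof of Theorem 2.** Apply Lemma 5 with $S'=S_{rk}$ and average over $(r,k)$. As in Wang et al. [2022, 2026], we use $\sum_k\mathbf 1_{\{J_t(r)=k\}}=1$. In the bounded case, $|h_t|\le2L$ gives the result.

In the quadratic case, $|h_t|\le2L_0+2\beta|X_t^r-x_0|$. By linearity, $X_t-\mathbf 1x_0$ is a sum of $t$ solutions of the homogeneous recursion. The $j$-th starts at time $j+1$ from $-\eta QF(\mathbf 1x_0;J_j)$, which has norm at most $\eta L_0$.

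Each such solution is a difference of two runs on $S$. Theorem 1, applied conditionally, gives

$$\mathbb E\|X_t-\mathbf 1x_0\|\le3\eta L_0t\,e^{\nu(\Lambda)t/2}.$$

Therefore

$$\mathrm{Stab}_T\le\frac{4\eta}{mn}\sum_{t<T}e^{\nu(\Lambda)T/2}\cdot2L_0(1+3\eta\beta t),$$

which implies the stated bound. ∎

**Proof of Corollary 1.** The bound $\mathrm{Stab}_T\le2\eta LT$ always holds. Use it on the exceptional event, use Theorem 2 elsewhere, and apply Lemma 1. ∎

## D Proof of the Lower Bound

We prove Theorem 3 by a small-parameter expansion of a Lyapunov exponent.

Identify $x$ with $w+iv\in\mathbb C$. Then $F(x;z)=-ia(x-\sigma)$. It follows that $q(g^{x,y})=q(a)|x-y|^2$ and $\|g^{x,y}\|=|x-y|$, so $\Lambda(S)=q(a)$.

Write $a_t=a[J_t]$, and consider the homogeneous recursion

$$\Delta_{t+1}=P\Delta_t+i\eta Q(a_t\circ\Delta_t),\qquad\Delta_0=\mathbf 1,$$

where $\circ$ is the entrywise product. Let $\delta_t=\bar\Delta_t$ and $U_t=\Delta_t^\perp/\delta_t$. Then

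$$\frac{\delta_{t+1}}{\delta_t}=1+i\eta\,\overline{a_t\circ(\mathbf 1+U_t)},\qquad U_{t+1}=\frac{\delta_t}{\delta_{t+1}}\Big(PU_t+i\eta K_1\big(a_t\circ(\mathbf 1+U_t)\big)\Big).\tag{12}$$

The bar still denotes the mean over workers.

**Step 1: the disagreement.** By (3), $\eta\le c_0\varepsilon\gamma^2\le\gamma/4$. Suppose $\|U_t\|\le4\eta/\gamma\le1$. Then $|\delta_{t+1}/\delta_t-1|\le2\eta$, and

$$\|U_{t+1}\|\le\frac{4\eta\lambda/\gamma+2\eta}{1-2\eta}\le\frac{4\eta}\gamma.$$

Since $U_0=0$, these bounds hold for all $t$, and $\delta_t\neq0$.

By (12), $U_{t+1}-PU_t-i\eta K_1a_t$ has mean zero and norm $O(\eta^2/\gamma)$. Hence

$$U_t=i\eta\sum_{s=1}^tK_sa_{t-s}+O(\eta^2/\gamma^2).$$

**Step 2: the growth rate.** Substituting into (12) gives

$$\frac{\delta_{t+1}}{\delta_t}=1+i\eta\bar a_t-\eta^2\sum_{s=1}^t\langle a_t,K_sa_{t-s}\rangle+O(\eta^3/\gamma^2).$$

Taking logarithms and summing,

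$$\log|\delta_T|^2=\eta^2\sum_{t<T}\psi_t+O(\eta^3T/\gamma^2),\qquad\psi_t=\bar a_t^2-2\sum_{s=1}^t\langle a_t,K_sa_{t-s}\rangle.$$

All implied constants are universal. For small $c_0$, the error is at most $\varepsilon\eta^2T/2$ in absolute value.

By stationarity, $\mathbb E\psi_t=q(a)+O(\lambda^t/\gamma)$. Jensen's inequality and $\eta\le\gamma$ therefore give

$$\mathbb E|\delta_T|\ge c\,e^{(q(a)-\varepsilon)\eta^2T/2}.\tag{13}$$

The product chain is irreducible. Up to $O(\lambda^t/\gamma)$, $\psi_t$ is a bounded function of its two-sided stationary extension, shifted by $t$. The ergodic theorem gives $\frac1T\sum_{t<T}\psi_t\to q(a)$ almost surely. Thus $|\delta_T|\to\infty$ almost surely if $q(a)>\varepsilon$.

When $\sigma\equiv1$, we have $\bar x_T=1-\delta_T$. This proves (b).

**Step 3: stability.** Given $a$ and the chains, the output is linear in $\sigma$:

$$\bar x_T=\sum_{r,k}c_{rk}\sigma_{rk}.$$

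Setting $\sigma\equiv1$ shows that $\sum_{r,k}c_{rk}=1-\delta_T$.

The output on $S_{rk}$ does not depend on $\sigma_{rk}$. Also, $\frac12(|u+u'|+|u-u'|)\ge|u'|$ for all $u,u'\in\mathbb C$. Averaging over $\sigma_{rk}$ therefore gives

$$\mathbb E|\bar x_T(S)-\bar x_T(S_{rk})|\ge\mathbb E|c_{rk}|.$$

Hence $mn\,\mathbb E_\sigma\mathrm{Stab}_T\ge\mathbb E|\delta_T|-1$, and (13) proves (a). ∎

## E Computing the Index

**Proof of Theorem 4.** First suppose that the entries of $g$ are i.i.d., with mean $g^*$ and total variance $V$. Entries on different workers are independent, so the first term of (2) has expectation $|g^*|^2+V/m$.

In the second term, the mean contributes nothing, because $K_s$ is symmetric and $K_s\mathbf 1=0$. Centered entries contribute only when both the worker and the example coincide. Thus

$$\mathbb E\langle g[J_s],K_sg[J_0]\rangle=V\,\frac{\operatorname{tr}K_s}m\,\frac{\operatorname{tr}H^s}n.$$

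Summing the geometric series in each pair of eigenvalues gives

$$\mathbb E\,q(g)=|g^*|^2+\chi V.\tag{14}$$

*(a)* Every $M_z$ vanishes on $\ker N$, and the case $N=0$ is trivial. Put $u=N^{1/2}(x-y)$. The entries of $g^{x,y}$ are linear in $u$ and have norm at most $\sqrt\Gamma|u|$. Define a symmetric matrix $W_S$ on the range of $N$ by

$$u^\top W_Su=q(g^{x,y})-(\Lambda_*+\varepsilon)\|g^{x,y}\|^2.$$

Here $|g^*|^2+V=|u|^2$ and $|g^*|^2\le p|u|^2$. By (14), $\mathbb EW_S\preceq-\varepsilon I$.

Now fix $|u|=1$ and change the example at $(r,k)$. Worker $r$ visits it with probability $1/n$, so the first term of (2) changes by at most $4\Gamma/(mn)$. The $s$-th expectation in the second term changes by at most $4\Gamma k_s/(mn)$, where $k_s$ is the largest absolute row sum of $K_s$.

Since $k_s\le\min\{2,\sqrt m\lambda^{s-1}\}$, we have $\sum_sk_s\le C\log(em)/\gamma$. Also, $\|g^{x,y}\|^2$ changes by at most $\Gamma/(mn)$, and $|\Lambda_*+\varepsilon|\le C/\gamma$. Thus $W_S$ changes in operator norm by at most

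$$b=\frac{C\Gamma\log(em)}{\gamma mn}.$$

By Lemma 3, $W_S\preceq-\frac\varepsilon2I$ with probability at least $1-\pi$. We may assume $b\le\varepsilon/2$, since otherwise $\pi\ge1$ for a suitable $c$. On this event, $W_{S'}\preceq0$ for every $S'$ that differs from $S$ in at most one example. This is the claim.

*(b)* Draw the $a_{rk}$ independently, with mean $\sqrt p$ if $\chi\le1$ and mean $0$ otherwise. Then $N=I$, so the distribution is $(p,1)$-diverse. By (14), $\mathbb Eq(a)=\Lambda_*$. Apply Lemma 3 to the scalar $-q(a)$, using the same bounded differences. ∎

**Proof of Corollary 2.** The inequality $\Lambda_*<0$ is equivalent to $\chi<-p/(1-p)$, which is the first condition. In that case $\nu(\Lambda_*+\varepsilon)=0$, and Theorems 2 and 4(a) apply. If $\Lambda_*>0$, then $\Lambda_*-2\varepsilon\ge\Lambda_*/3$, and Theorems 3(a) and 4(b) apply. ∎

**Proof of Theorem 5.** Let $g=g^{x,y}$. Write $g_{rk}=g_r^\circ+\tilde g_{rk}$, where $g_r^\circ$ is the mean over worker $r$'s examples. Then $\|g\|^2=\|g^\circ\|^2+\|\tilde g\|^2$. Sparsity and Cauchy–Schwarz in each coordinate give $\|g^\circ\|^2\le p\|g\|^2$.

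Let $(y_i)$ be an orthonormal eigenbasis of $P$ with $y_1=\mathbf 1/\sqrt m$. Regard $\tilde g_r$ as an $n\times d$ matrix. Independence of the chains gives

$$q(g)=\big|\overline{g^\circ}\big|^2+\frac{\|\tilde g\|^2}m-2\Big\langle g^\circ,\sum_{s\ge1}K_sg^\circ\Big\rangle-\frac2{mn}\sum_r\operatorname{tr}\big(\tilde g_r^\top\varphi_r(H)\tilde g_r\big),$$

where

$$\varphi_r(u)=\sum_{s\ge1}(K_s)_{rr}u^s=\sum_{i\ge2}y_i(r)^2\frac u{1-\lambda_iu}.$$

The matrix $\sum_sK_s$ has eigenvalues $0$ and $1/(1-\lambda_i)$, so it is positive semidefinite. For $u\in[\mu,1]$, the inequality $1/(1-\lambda_iu)\ge1+\lambda_iu$ gives

$$\varphi_r(u)\ge u\Big(1-\frac1m\Big)+u^2\Big(P_{rr}-\frac1m\Big)\ge\mu\Big(1-\frac1m\Big).$$

Consequently,

$$q(g)\le\|g^\circ\|^2+\Big(\frac1m-2\mu\Big(1-\frac1m\Big)\Big)\|\tilde g\|^2.$$

The coefficient of $\|\tilde g\|^2$ is at most $1$. The right side is therefore largest when $\|g^\circ\|^2=p\|g\|^2$, which gives the stated bound. ∎

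**Proof of Corollary 3.** After any single replacement, each worker has at most $n_0+1=n/4$ non-null examples. Theorem 5 with $p=1/4$ and $\mu=1/2$ gives

$$\Lambda^+(S)\le-\frac12+\frac3{2m}\le-\frac18.$$

Apply Theorem 2 with $\tilde S$ null in the padded positions. Averaging over the real examples multiplies the bound by $n/n_0$. ∎

## F Population Residual

We prove Theorem 6. Suppose $\Lambda(S)\le-\theta$, and take $Y_t\equiv\mathbf 1x^*$. Then $G_t=F(X_t;J_t)$, and the entries of $g_t$ are $F(\bar x_t;z_{rk})$.

In Lemma 4 we now have $\xi=\beta\sqrt\ell D_0\le D_0/\eta$, and the left side of (4) is nonnegative. Letting $T\to\infty$ gives

$$\sum_{t\ge0}\mathbb E\|G_t\|^2\le\frac{4D_0^2}{\theta\eta^2},\qquad\sum_{t\ge0}\mathbb E\|g_t\|^2\le\frac{CD_0^2}{\theta\eta^2}.\tag{15}$$

*(a)* We use the standard quasi-Fejér argument. By (15) and (8), the sequences $\|G_t\|$, $\|g_t\|$ and $\|X_t^\perp\|$ are square summable almost surely. For every common zero $x'$ of the training operators, (6) gives

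$$|\bar x_{t+1}-x'|^2\le|\bar x_t-x'|^2+2\eta\|X_t^\perp\|\|G_t\|+\eta^2\|G_t\|^2.$$

The error terms are summable and do not depend on $x'$. Hence $|\bar x_t-x'|$ converges for all such $x'$ simultaneously. In particular, $(\bar x_t)$ is bounded and has a cluster point. This point is a common zero because $\|g_t\|\to0$, so the whole sequence converges to it.

*(b)* Fix $(r,k)$. Let $S'$ be $S$ with $z_{rk}$ replaced by the fresh example $z$. Let $S^0$ be $S$ with $z_{rk}$ replaced by the null example. If $S\in\mathcal G$, all three datasets have index at most $-\theta$. Using the same indices and output time for all three,

$$|F(\hat x(S);z)|\le|F(\hat x(S');z)|+\beta|\hat x(S')-\hat x(S^0)|+\beta|\hat x(S)-\hat x(S^0)|.$$

The triples $(S',S^0,z)$ and $(S,S^0,z_{rk})$ have the same law. The quantity to be bounded is therefore at most

$$\mathbb E\big[\mathbf 1_{\{\Lambda(S)\le-\theta\}}|F(\hat x(S);z_{rk})|\big]+2\beta\,\mathbb E\big[\mathbf 1_{\{\Lambda(S),\Lambda(S^0)\le-\theta\}}|\hat x(S)-\hat x(S^0)|\big].$$

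Now average over $(r,k)$. By (15) and Cauchy–Schwarz, the first term is at most $CD_0/(\eta\sqrt{\theta T})$.

For the second term, apply Lemma 5 to $S$ and $S^0$, and then drop the condition on $\Lambda(S^0)$. On the event $J_t(r)=k$ we have $h_t=G_t^r$. The averaged second term is thus at most

$$\frac{8\eta\beta}{mn}e^{\nu(-\theta)T/2}\sum_{t<T}\mathbb E\big[\mathbf 1_{\{\Lambda(S)\le-\theta\}}\|G_t\|\big]\le\frac{16\beta D_0\sqrt T}{\sqrt\theta\,mn}e^{\nu(-\theta)T/2},$$

where the last step again uses (15) and Cauchy–Schwarz.

In the setting of Corollary 3, the index condition always holds. We average only over the real positions $(r,k)$, which increases both bounds by a factor of at most $n/n_0\le8$. ∎
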